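# Sharp Trade-offs for Round-Robin Fair Clustering with Relaxed Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\tau$-ratio fair clustering, introduced by Gupta et al. (2021), every cluster must receive a quota of points from each protected group. Their algorithm $\mathrm{FRAC}_{OE}$ fills the quotas by letting the centers take turns picking their nearest free point. We ask what it costs when it fills only a fraction $1-\varepsilon$ of each quota, compared with the best assignment that fills the quotas completely. For large quotas the ratio is bounded independently of the number of clusters, and we determine its worst case. For Euclidean $k$-means it is $(4+o(1))/\varepsilon$. In general metrics, with $p$-th powers of distances, it is $\Theta(\varepsilon^{1-2p})$ for $1\le p<2$, $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$ for $p=2$, and $\Theta(\varepsilon^{1-2^p})$ for $p>2$. Thus $k$-means lies exactly at a phase transition.

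## 1 Introduction

Clustering algorithms often decide where people are sent, so their output may have to meet representation requirements. Consider a district that assigns pupils to $k$ schools and wants each school to enrol a given share of every demographic group. Gupta et al. (2021) call this requirement $\tau$-ratio fairness. Their algorithm $\mathrm{FRAC}_{OE}$ meets it in a way that is easy to explain. Within each group, the schools take turns admitting the nearest unplaced pupil until the quotas are full. Everyone else attends the nearest school.

A minimum-cost flow would find the best fair assignment, but round-robin is simpler and takes only $O(kn\log n)$ time. Its weakness is that a center whose neighbourhood has been emptied takes points from other neighbourhoods, and this effect cascades. Gupta et al. state an approximation factor of $2^{k-1}$, up to an additive term, and conjecture that the truth is $2$. However, Charikar et al. (2026) show that the continuous version of the process can be exponentially bad.

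The district has a remedy, because the quotas are an input: it can lower them slightly and skip the last rounds. This raises a natural question. *What cost guarantee does one obtain by giving up a fraction $\varepsilon$ of every quota?* We answer it for every finite exponent $p\ge1$ in general metrics, and with the sharp constant for Euclidean $k$-means.

### 1.1 Our Contribution

**Conceptual Contribution.** We define the *price* of round-robin at slack $\varepsilon$. It is the worst ratio between the algorithm's cost with quotas scaled by $1-\varepsilon$ and the optimal cost with the original quotas, for the same centers. The worst case ranges over all numbers of clusters and groups.

**Theoretical Contributions.** When the cost is the sum of $p$-th powers of distances, the price behaves as follows as $\varepsilon\to0$.

| Setting | Price | Upper bound | Lower bound |
|---|---|---|---|
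| Euclidean, $p=2$ | $(4+o(1))/\varepsilon$ | Theorem 3 | Proposition 8 |
| Any metric, $p=1$ | exactly $1/\varepsilon$ | Proposition 2 | Proposition 9 |
| Any metric, $1<p<2$ | $\Theta(\varepsilon^{1-2p})$ | Theorem 4 | Proposition 9 |
| Any metric, $p=2$ | $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$ | Theorem 4 | Proposition 9 |
| Any metric, $p>2$ | $\Theta(\varepsilon^{1-2^p})$ | Theorem 4 | Proposition 9 |

The upper bounds have no additive term and do not depend on $k$ or on the dimension. Both upper and lower bounds hold for every order of the centers. The upper bound for $p=1$ is essentially known. Our main results are the other four rows.

## 2 Related Work

**Fair clustering:** Chierichetti et al. (2017) introduced balanced representation in clustering. Bera et al. (2019) first choose centers and then solve a fair assignment problem by linear programming. Cheng et al. (2026) give recent guarantees for fair $k$-means that also use linear programs. These works do not analyze round-robin.

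**Stopping a greedy process early:** The closest results concern metric matching with the sum of distances. Anari et al. (2023) show that random serial dictatorship matches all but an $\varepsilon$ fraction of the agents at $O(1/\varepsilon)$ times the cost of an optimal perfect matching. Charikar et al. (2026) study the probabilistic serial rule of Bogomolnaia and Moulin (2001), which is round-robin with divisible points. With $k$ agents its ratio is $\Theta((10/9)^{k/2})$, while its cost up to time $t<1$ is at most $t/(1-t)$ times optimal. A branching construction shows that this is tight up to a factor $O(\sqrt{\log k})$ at $t=1-1/(2k)$. Our Proposition 2 is a discrete form of their upper bound.

**Extra capacity and other objectives:** The doubling cascade for greedy matching goes back to Kalyanasundaram and Pruhs (1993). Caragiannis et al. (2016) and Arndt et al. (2023) analyze greedy matching when capacities are multiplied by a constant. Our hard instances belong to the same family of cascades as those of Caragiannis et al. and Charikar et al. To make them sharp for $p>1$, we spread the optimal cost over the whole cascade. Hastings and Ramakrishnan (2025) treat general norms for a different mechanism, with ratios polynomial in the number of agents. For $p>1$ and small slack, we know of no earlier bound for round-robin that is independent of $k$.

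## 3 Preliminaries

Let $X$ be a finite collection of points in a metric space with distance $d$, divided into protected groups of sizes $n_1,\dots,n_m$. Centers $c_1,\dots,c_k$ are given, for example by a vanilla clustering algorithm. Points and centers may share locations. Fix $1\le p<\infty$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p$.

**Definition 1 (Objective Cost).** The cost of an assignment $\phi:X\to[k]$ is $\sum_{x\in X}d(x,c_{\phi(x)})^p$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

**Definition 2 ($\tau$-ratio Fair Assignment; Gupta et al., 2021).** Let $0<\tau_\ell\le1/k$, and suppose the *quotas* $N_\ell=\tau_\ell n_\ell$ are integers. An assignment is fair if every center receives at least $N_\ell$ points of each group $\ell$. The least cost of a fair assignment is $\mathrm{OPT}$.

## 4 The Round-Robin Algorithm with Slack

For $0<\varepsilon<1$, running $\mathrm{FRAC}_{OE}$ on the vector $(1-\varepsilon)\tau$ amounts to the following. Put $M_\ell=\lfloor(1-\varepsilon)N_\ell\rfloor$.

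1. Compute the nearest-center assignment, breaking ties by index. Return it if every center receives at least $M_\ell$ points of each group $\ell$.
2. Otherwise, play $M_\ell$ rounds for each group $\ell$. In a round, each center in turn picks a nearest unpicked point of the group.
3. Send each unpicked point to its nearest center.

Let $\mathrm{ALG}$ be the resulting cost. The original algorithm then recomputes the centers, which can only lower the cost.

**Definition 3 (Price).** The price $\Pi_p(\varepsilon)$ is the infimum of all $\lambda$ for which there is an $N_0$ such that $\mathrm{ALG}\le\lambda\,\mathrm{OPT}$ in every run on every instance with all quotas at least $N_0$. Restricting to $p=2$ and Euclidean spaces defines $\Pi^{E}(\varepsilon)$.

If Step 1 returns, then $\mathrm{ALG}\le\mathrm{OPT}$. Otherwise both costs split over the groups. For upper bounds we may therefore consider one group, with quota $N$ and $M$ rounds. Note that $N-M\ge\varepsilon N$.

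Fix an optimal fair assignment. The center to which it sends $x$ is the *owner* of $x$, and $o(x)$ is their distance. Every center owns at least $N$ points. Let $x_{i,s}$ be the pick of $c_i$ in round $s$. For $0\le t\le M$, let $U_t\neq\emptyset$ be the set of points still unpicked after $t$ rounds, and put
$$r_j(t)=d(c_j,U_t),\qquad \rho_t=\sum_{j=1}^k r_j(t)^p .$$
Both quantities are nondecreasing in $t$. We have $d(c_i,x_{i,s})\le r_i(s)$, and an unpicked point $x$ travels at most $o(x)$. Hence
$$\mathrm{ALG}\le\mathrm{OPT}+\sum_{t=1}^M\rho_t. \tag{1}$$

**Lemma 1.** *Let $c_j$ own $x$. If $x\in U_t$, then $r_j(t)\le o(x)$. If $x=x_{i,s}$ with $s\le t$, then $r_j(t)\le o(x)+r_i(s)+r_i(t)$.*

*Proof.* The first claim is immediate. For the second, travel from $c_j$ to $x$, then to $c_i$, and then to the point of $U_t$ nearest to $c_i$. ∎

## 5 Theoretical Results

We begin with $k$-median, where Lemma 1 can simply be summed.

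**Proposition 2.** *If $p=1$ and $M\le N-2$, then $\mathrm{ALG}\le\frac{N-1}{N-M-1}\,\mathrm{OPT}$. Hence $\Pi_1(\varepsilon)\le1/\varepsilon$.*

*Proof.* Put $B_t=\mathrm{OPT}+\rho_1+\dots+\rho_t$. Summing Lemma 1 over all points gives $N\rho_t\le B_t+t\rho_t$. Since $\rho_t=B_t-B_{t-1}$, this says $B_t\le\frac{N-t}{N-t-1}B_{t-1}$. The product telescopes, and (1) finishes the proof. ∎

### 5.1 Guarantees for Euclidean $k$-means

In Euclidean space, a center that has lost a point to $c_i$ can use the *next* pick of $c_i$ as a witness that free points remain nearby. We exploit this through a potential whose update is a variant of the classical one-pass formula for a sample variance.

**Theorem 3.** *In Euclidean space with $p=2$, if all quotas are at least $N>4/\varepsilon^2$, then*
$$\sqrt{\mathrm{ALG}}\le\left(1+\frac{2}{\sqrt\varepsilon\,\bigl(1-2/(\varepsilon\sqrt N)\bigr)}\right)\sqrt{\mathrm{OPT}} .$$
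*Hence $\Pi^E(\varepsilon)\le(1+2/\sqrt\varepsilon)^2$.*

*Proof.* The factor decreases with $N$, so consider one group with quota $N$. We work with $k$-tuples of vectors, with norm $\|y\|^2=\sum_i|y_i|^2$. For round $s$, define tuples by
$$\xi_{s,i}=x_{i,s}-c_i,\qquad \eta_{s,i}=(\text{owner of }x_{i,s})-x_{i,s},\qquad u_s=\xi_s+\eta_s .$$
Put $e_s=\|\eta_s\|$ and $E_t=\sum_{x\in U_t}o(x)^2=\mathrm{OPT}-\sum_{s\le t}e_s^2$.

**The potential.** Define
$$v_t=\frac1{N-t}\sum_{s\le t}u_s,\qquad G_t=E_t+\sum_{s\le t}\|u_s\|^2+(N-t)\|v_t\|^2 .$$
Let $y$ be any tuple with $c_i+y_i\in U_t$ for all $i$. If $c_j$ owns $x_{i,s}$ and $s\le t$, then $r_j(t)\le|c_j-c_i-y_i|=|u_{s,i}-y_i|$. Square and sum over all points, using Lemma 1 for those in $U_t$. This gives $N\rho_t\le E_t+\sum_{s\le t}\|u_s-y\|^2$. Completing the square turns this into
$$(N-t)\|y+v_t\|^2\le G_t+N(\|y\|^2-\rho_t). \tag{2}$$

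**Bounding one round.** Let $t<M$. Write $\nu=N-t$, $a=\xi_{t+1}+v_t$, $e=e_{t+1}$ and $D_t=N(\rho_{t+1}-\rho_t)\ge0$. The tuple $y=\xi_{t+1}$ is allowed in (2), and $\|\xi_{t+1}\|^2\le\rho_{t+1}$. So $\nu\|a\|^2\le G_t+D_t$. Substituting $(\nu-1)v_{t+1}=\nu v_t+u_{t+1}$ into the definition of $G_{t+1}$ gives
$$G_{t+1}=G_t-e^2+\frac{\nu}{\nu-1}\|a+\eta_{t+1}\|^2 .$$
With $H_t=\sqrt{(N-t)G_t}$, it follows that
$$
\begin{aligned}
H_{t+1}^2&\le(\nu-1)G_t+\nu\|a\|^2+2\nu\|a\|e+e^2\\
&\le\nu G_t+D_t+2e\sqrt{\nu(G_t+D_t)}+e^2\\
&\le(H_t+e_{t+1})^2+b_t,
\end{aligned}
$$
where $b_t=D_t+2e_{t+1}\sqrt{ND_t}$.

**Combining the rounds.** For nonnegative numbers, $\sqrt{(A+E)^2+b}\le\sqrt{A^2+b}+E$. Induction therefore gives
$$H_M\le\Bigl(H_0^2+\sum_{t<M}b_t\Bigr)^{1/2}+\sum_{s\le M}e_s .$$
Here $H_0^2=N\,\mathrm{OPT}$, $\sum_t D_t\le N\rho_M$ and $\sum_s e_s^2\le\mathrm{OPT}$. By Cauchy–Schwarz, the first term is at most $\sqrt{N\,\mathrm{OPT}}+\sqrt{N\rho_M}$, and the second is at most $\sqrt{M\,\mathrm{OPT}}$. Thus
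$$H_M\le2\sqrt{N\,\mathrm{OPT}}+\sqrt{N\rho_M}. \tag{3}$$

Now apply (2) at $t=M$, taking $c_i+y_i$ to be the point of $U_M$ nearest to $c_i$. Then $\|y\|^2=\rho_M$, so $\|y+v_M\|^2\le G_M/(N-M)$. The definition of $G_M$ gives the same bound for $\|v_M\|^2$. Hence $\sqrt{\rho_M}\le2H_M/(N-M)\le 2H_M/(\varepsilon N)$. Substituting into (3),
$$\sqrt{G_M}\le\frac{H_M}{\sqrt{\varepsilon N}}\le\frac{2\sqrt{\mathrm{OPT}}}{\sqrt\varepsilon\,(1-2/(\varepsilon\sqrt N))}.$$
Finally, $\mathrm{ALG}\le\sum_s\|u_s-\eta_s\|^2+E_M$, so the triangle inequality gives $\sqrt{\mathrm{ALG}}\le\sqrt{G_M}+\sqrt{\mathrm{OPT}}$. ∎

### 5.2 Guarantees for general metrics

For $Z\ge1$, define
$$\Psi_p(Z)=\begin{cases}Z^{2p-1}&1\le p<2,\\ Z^3(1+\ln Z)&p=2,\\ Z^{2^p-1}&p>2.\end{cases}$$

**Theorem 4.** *In any metric space, if $\varepsilon N_\ell\ge4^{p+1}$ for all $\ell$, then $\mathrm{ALG}=O(\Psi_p(1/\varepsilon))\cdot\mathrm{OPT}$.*

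Proposition 2 covers $p=1$, so let $p>1$. Write
$$Z_t=\frac N{N-t},\qquad \pi_t=\frac1{N-t+1}.$$
Then $\sum_{u=1}^t\pi_u=\ln Z_t+O(1)$ and $\sum_{u=1}^t\pi_u^2=O(1)$ for all $t<N$.

We iterate Lemma 1 along chains in which a center picks a point, the owner of that point picks another, and so on. The rounds of these picks form a word. Typical chains produce distances of order $Z_t^2$, whereas rare runs of doublings give a $p$-th moment of order $Z_t^{2^p}$. The exponents $2p$ and $2^p$ cross at $p=2$, which explains the three regimes.

Let $o$ be any bounded nonnegative function on words over $[N]$. Define
$$S_\emptyset(u)=o_\emptyset,\qquad S_{\sigma s}(u)=o_{\sigma s}+\mathbb 1[s\le u]\,\bigl(S_\sigma(s)+S_\sigma(u)\bigr).$$
To draw a *random $t$-word*, choose independent uniform letters from $[N]$ until one exceeds $t$, and discard that last letter. For a random $t$-word $\sigma$, put
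$$\mathbf S_t=S_\sigma(t),\qquad \mathbf Q_t=\sum_{\omega\text{ a prefix of }\sigma}o_\omega^p .$$
Prefixes include $\emptyset$ and $\sigma$.

**Lemma 5.** *If $N-t\ge4^{p+1}$, then $\mathbb E\,\mathbf S_t^p\le O(\Psi_p(Z_t))\,\mathbb E\,\mathbf Q_t$ for every $o$.*

*Proof.* We strengthen the claim by adding an offset, as in the Bellman-function method for martingale inequalities. For $x,a\ge0$ let
$$h_x(a)=\begin{cases}(x+a)^p-x^p&p\ge2,\\ a^p+px^{p-1}a&1<p<2.\end{cases}$$
Call $(y,\Lambda)$ *valid at level $u$* if, for all $x\ge0$ and all $o$,
$$\mathbb E\,h_x(\mathbf S_u)\le yx^p+\Lambda\,\mathbb E\,\mathbf Q_u .$$
Since $h_x(a)\ge h_0(a)=a^p$, it suffices to check $x>0$. We construct valid pairs $(y_u,\Lambda_u)$ for $u=0,\dots,t$ and bound $\Lambda_t$. At level $0$ we have $\mathbf S_0=o_\emptyset$ and $\mathbf Q_0=o_\emptyset^p$.

**From level $u-1$ to level $u$.** Cut a random $u$-word into blocks at its letters equal to $u$. Given the past, each block is a random $(u-1)$-word. Independently of that block, another block follows with probability $\pi=\pi_u$.

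A letter $u$ resets the recursion at all levels below $u$. So block $i$ has its own variables $(L_i,Q_i)$, which are $(\mathbf S_{u-1},\mathbf Q_{u-1})$ for the function $o$ shifted by the past. The $Q_i$ sum to $\mathbf Q_u$. Appending a letter below $u$ does not change $S(u)-S(u-1)$. Therefore the value of $S(u)$ after block $i$ is
$$a_i=2a_{i-1}+L_i,\qquad a_0=0.$$

Let $(y,\Lambda)$ be valid at level $u-1$, and fix $x>0$. For parameters $\beta,z,c>0$, put
$$f(a)=\beta h_z(a)+c,\qquad F(a)=f(a)+\beta y\,w(a)^p .$$
Here $w(a)=z+a$ if $p\ge2$, and $w(a)=(z^{p-1}+a^{p-1})^{1/(p-1)}$ if $p<2$. In both cases $h_z(a+L)\le h_z(a)+h_{w(a)}(L)$. For $p<2$ this uses $(a+L)^p\le a^p+L^p+pa^{p-1}L$, which follows by differentiating in $L$. Consequently, conditionally on the past before block $i$,
$$\mathbb E f(a_i)\le F(2a_{i-1})+\beta\Lambda\,\mathbb E\,Q_i .$$
Suppose the parameters satisfy
$$(1-\pi)h_x(a)+\pi F(2a)\le f(a)\qquad\text{for all }a\ge0. \tag{4}$$
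Let $g$ be the number of blocks, and let $V_i=\mathbb E[F(2a_{i-1});\,g\ge i]\ge 0$. Then
$$\mathbb E[h_x(\mathbf S_u);\,g=i]+V_{i+1}\le V_i+\beta\Lambda\,\mathbb E[Q_i;\,g\ge i].$$
Summing over $i$ gives $\mathbb E\,h_x(\mathbf S_u)\le F(0)+\beta\Lambda\,\mathbb E\,\mathbf Q_u$. In both cases below, $\beta$ and $y'=F(0)/x^p$ do not depend on $x$. So $(y',\beta\Lambda)$ is valid at level $u$.

**Case 1: $p\ge2$.** Suppose $K=1+y\le2^{p-1}$, so that $2^pK\pi\le1/8$. Choose
$$\beta=\frac{1-\pi}{1-2^pK\pi},\qquad\Bigl(\frac zx\Bigr)^{p-1}=\frac{1-2^pK\pi}{1-2K\pi},\qquad c=\frac{\pi\beta yz^p}{1-\pi}.$$
Then (4) is an equality at $a=0$, and it suffices to compare derivatives. After division by $p(z+a)^{p-1}$, the required inequality is
$$(1-\pi)\bigl((1-v)x/z+v\bigr)^{p-1}+2\pi K\beta(1+v)^{p-1}\le\beta,\qquad v=\frac a{z+a}.$$
The left side is convex in $v$ and equals $\beta$ at $v=0$ and $v=1$. This proves (4).

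We have $F(0)=\beta yz^p/(1-\pi)$. Bernoulli's inequality and $2^p\ge2p$ give
$$\Bigl(\frac{y'}y\Bigr)^{p-1}=\frac{1-2^pK\pi}{(1-2K\pi)^p}\le\frac{1-2^pK\pi}{1-2pK\pi}\le1-(2^p-2p)\pi. \tag{5}$$
So $y_u$ is nonincreasing, and the assumption on $K$ persists. Also $\ln\beta=(2^p-1)\pi+O(y\pi+\pi^2)$, whence
$$\Lambda_t\le\Lambda_0\,Z_t^{2^p-1}\exp O\Bigl(1+\sum_{u\le t}y_{u-1}\pi_u\Bigr).$$

If $p>2$, start from the valid pair $(y_0,\Lambda_0)=(2^{p-1}-1,\,2^{p-1})$. By (5), $y_{u-1}\pi_u=O(y_{u-1}-y_u)$, so the sum is bounded. If $p=2$, start from $y_0=1/(1+\ln Z_t)$ and $\Lambda_0=1+1/y_0$. The sum is again bounded. In both cases $\Lambda_t=O(\Psi_p(Z_t))$.

**Case 2: $1<p<2$.** Put $b=p-1$ and $\kappa=(2p-2^p)/b>0$. Suppose that $0<\delta\le1$ and
$$y\le2^{-1/b}\delta^{p/b}. \tag{6}$$
Convexity gives $w(2a)^p\le(1+\delta)^{1/b}z^p+(1+1/\delta)^{1/b}(2a)^p$. By (6),
$$y\,w(2a)^p\le y(1+\delta)^{1/b}z^p+\delta(2a)^p.$$
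Comparing the coefficients of $a^p$, $a$ and $1$ now shows that (4) holds with
$$\beta=\frac{1-\pi}{1-2^p(1+\delta)\pi},\qquad\Bigl(\frac zx\Bigr)^{b}=\frac{1-\pi}{\beta(1-2\pi)},\qquad c=\frac{\pi\beta y(1+\delta)^{1/b}z^p}{1-\pi}.$$
Then $y'/y=\beta(z/x)^p\bigl(1+\pi(1+\delta)^{1/b}/(1-\pi)\bigr)$. Taking logarithms,
$$\ln\beta=(2^p-1)\pi+O(\delta\pi+\pi^2),\qquad \ln(y'/y)=\kappa\pi+O(\delta\pi+\pi^2).$$

At level $u$ take $\delta_u=(Z_u/Z_t)^{\kappa b/p}$. Comparison with an integral gives $\sum_{u\le t}\delta_u\pi_u=O(1)$. The ratios $y'/y$ do not depend on $y$, so the recursion gives $y_{u-1}=O(y_0Z_u^\kappa)$. Thus (6) holds at every level if $y_0$ is a sufficiently small constant times $Z_t^{-\kappa}$. By Young's inequality, $(y_0,\Lambda_0)$ is valid at level $0$ for some $\Lambda_0=O(y_0^{-b})=O(Z_t^{2p-2^p})$. Therefore $\Lambda_t=O(\Lambda_0Z_t^{2^p-1})=O(Z_t^{2p-1})$. ∎

The next lemma transfers this estimate to the algorithm.

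**Lemma 6.** *If $t\le M$ and $\mathbb E\,\mathbf S_t^p\le\Lambda\,\mathbb E\,\mathbf Q_t$ for every $o$, then $(N-t)\rho_t\le\Lambda\,\mathrm{OPT}$.*

*Proof.* Mark exactly $N$ of the points owned by each center. For a marked $x\in U_t$, set $x^\emptyset=x$. If $x^\sigma$ is defined and owned by $c_j$, and $s\le t$, set $x^{\sigma s}=x_{j,s}$ provided that this point is marked. Let $o_\sigma=o(x^\sigma)$ where $x^\sigma$ is defined, and $o_\sigma=0$ elsewhere. Write $\mathbb E_x$ for expectations with this function $o$. By Lemma 1 and induction on $\sigma$, the owner $c_j$ of $x^\sigma$ satisfies $r_j(u)\le S_\sigma(u)$ for all $u\le t$.

For a marked point $x'$, let $\theta(x')$ be the sum of $N^{-|\sigma|}$ over all pairs $(x,\sigma)$ with $x^\sigma=x'$. It is finite because $t<N$. If $x'\in U_t$, then $\theta(x')=1$. If $x'=x_{j,s}$ with $s\le t$, then $\theta(x')$ is the average of $\theta$ over the $N$ marked points of $c_j$. Each center has made $t$ picks, so
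$$\sum_{x'}|\theta(x')-1|\le\frac tN\sum_{x'}|\theta(x')-1|.$$
Hence $\theta\equiv1$.

A word $\sigma$ over $[t]$ is a prefix of a random $t$-word with probability $N^{-|\sigma|}$. It is the whole word with probability $N^{-|\sigma|}(N-t)/N$. Summing over marked $x\in U_t$ and using $\theta\equiv1$, we obtain
$$\sum_x\mathbb E_x\mathbf Q_t\le\mathrm{OPT},\qquad\sum_x\mathbb E_x\mathbf S_t^p\ge\frac{N-t}N\cdot N\rho_t .$$
The lemma follows. ∎

*Proof of Theorem 4.* By (1) and Lemmas 5 and 6,
$$\mathrm{ALG}\le\mathrm{OPT}\Bigl(1+\sum_{j=N-M}^{N-1}\frac{O(\Psi_p(N/j))}{j}\Bigr)=O\Bigl(\Psi_p\Bigl(\frac N{N-M}\Bigr)\Bigr)\mathrm{OPT},$$
and $N/(N-M)\le1/\varepsilon$. ∎

### 5.3 Tightness of the guarantees

All lower bounds come from one construction. Fix $N$ with $M=\lfloor(1-\varepsilon)N\rfloor\ge1$, and fix $q\in\{1,2\}$. Words are now over $[M]$. Given positive numbers $o_\sigma$, define for $t\in[M]$
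$$R_\emptyset(t)=o_\emptyset,\qquad R_{\sigma s}(t)=\begin{cases}o_{\sigma s}&t\le s,\\ \bigl(\lambda_{\sigma s}^q+R_\sigma(t)^q\bigr)^{1/q}&t>s,\end{cases} \tag{7}$$
where $\lambda_{\sigma s}=R_\sigma(s)+o_{\sigma s}$. Each $R_\sigma$ is nondecreasing. Put
$$A_t=\sum_\sigma N^{-|\sigma|}R_\sigma(t)^p,\qquad B=N\sum_\sigma N^{-|\sigma|}o_\sigma^p .$$

**Lemma 7.** *Suppose the words of length $h$ contribute an amount exponentially small in $h$ to these series. For every $\zeta>0$ there is a one-group instance in a finite-dimensional $\ell_q$ space, with $\tau=1/k$ and quota $N$, on which every run satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{No_\emptyset^p+\sum_{t=1}^MA_t}{B}-\zeta .$$

*Proof.* **Removing ties.** Fix a depth $L$. Multiply the right sides of (7) by $\gamma_t$, where $0<\gamma_1<\dots<\gamma_M<1$. Keep the $o_\sigma$ fixed, and keep the names $R$ and $\lambda$ for the perturbed values. Now each $R_\sigma$ is strictly increasing. If $\gamma_1$ is close enough to $1$, then
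$$|R_{\sigma s}(t)^q-R_\sigma(t)^q|<\lambda_{\sigma s}^q\qquad\text{whenever }|\sigma s|\le L. \tag{8}$$
Indeed, for $t\le s$ both terms lie in $(0,\lambda_{\sigma s}^q)$. For $t>s$ their difference is below $\lambda_{\sigma s}^q$, and it has a positive limit as $\gamma_1\to1$.

**The instance.** Take a coordinate vector $\mathbf e_\omega$ for each word of length at most $L+1$. Define locations
$$c_\emptyset=0,\qquad c_{\sigma s}=c_\sigma+\lambda_{\sigma s}\mathbf e_{\sigma s},\qquad x_\emptyset=o_\emptyset\mathbf e_\emptyset,\qquad x_{\sigma s}=c_\sigma+R_\sigma(s)\mathbf e_{\sigma s}.$$
For each $|\sigma|\le L$, put $N^{L-|\sigma|}$ centers at $c_\sigma$ and the same number of points at each of the sites $x_{\sigma1},\dots,x_{\sigma M}$. Put $N^{L+1}-M^{L+1}=k(N-M)$ points at $x_\emptyset$. There are $kN$ points in all. For large $L$ there are more centers than sites, so the test in Step 1 fails.

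**The run.** Fix a round $t$. Let $\omega$ be empty or end in a letter at least $t$, and consider
$$\Delta(\sigma)=\|c_\sigma-x_\omega\|_q^q-R_\sigma(t)^q .$$
If $|\omega|\le L$, then $\Delta(\omega)=(1-\gamma_t^q)o_\omega^q>0$. If $\omega=\sigma t'$, then $\Delta(\sigma)=R_\sigma(t')^q-R_\sigma(t)^q\ge0$, with equality only for $t'=t$. Every other word is reached from these by moving away from $x_\omega$ in the tree of words. Each step adds exactly $\lambda^q$ to the first term of $\Delta$, so by (8) it strictly increases $\Delta$.

Thus, among all these sites $x_\omega$, the unique nearest one to $c_\sigma$ is $x_{\sigma t}$. It holds one point for each center at $c_\sigma$. By induction on the picks, those centers empty $x_{\sigma t}$ in round $t$, whatever their order. Each point at $x_\emptyset$ then travels distance $o_\emptyset$. Letting first $\gamma_1\to1$ and then $L\to\infty$, we get
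$$N^{-L}\mathrm{ALG}\to No_\emptyset^p+\sum_tA_t .$$

**A fair assignment.** For $1\le|\sigma|\le L$, divide the points at $x_\sigma$ among the centers at $c_\sigma$. Divide the points at $x_\emptyset$ and the $M^{L+1}$ deepest points among the centers at $c_\emptyset$. Every center gets $N$ points. As $\gamma_1\to1$, the cost divided by $N^L$ becomes at most $B+N^{-L}\sum_{|\omega|=L+1}\|x_\omega\|_q^p$. Bounding $\|x_\omega\|_q$ by the length of its tree path shows that the second term is at most
$$N(L+1)^{p-1}\sum_{h=1}^{L+1}\Bigl(\frac MN\Bigr)^{L+1-h}\sum_{|\sigma|=h}N^{-h}\lambda_\sigma^p .$$
This tends to $0$ by the decay assumption. ∎

**Proposition 8.** *$\Pi^E(\varepsilon)\ge4/\varepsilon-4\ln(1/\varepsilon)-3$. Hence $\Pi^E(\varepsilon)=(4+o(1))/\varepsilon$.*

*Proof.* Take $p=q=2$. Define $\alpha_1,\dots,\alpha_M$ by
$$(N-t+1)\alpha_t=N+\sum_{s<t}(\alpha_s+2\sqrt{\alpha_s}). \tag{9}$$
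Put $\delta_s=\alpha_s^{-1/2}$, $o_\emptyset^2=1-M/N$, and recursively $o_{\sigma s}=\delta_sR_\sigma(s)$. Let $A^{(h)}\in\mathbb R^M$ be the contribution of words of length $h$ to $(A_t)_t$. By (7), $A^{(h+1)}=TA^{(h)}$ for the nonnegative matrix $T$ given by
$$(Ta)_t=\frac1N\Bigl(\sum_{s\ge t}\delta_s^2a_s+\sum_{s<t}\bigl((1+\delta_s)^2a_s+a_t\bigr)\Bigr).$$
Equation (9) says that $\alpha=A^{(0)}+T\alpha$. So $T\alpha<\alpha$ in every coordinate, $T^h$ decays exponentially, and $A_t=\alpha_t$. Moreover $B=No_\emptyset^2+\sum_s\delta_s^2\alpha_s=N$.

By (9), $\alpha_1=1$ and $\alpha_{t+1}-\alpha_t=2(\alpha_t+\sqrt{\alpha_t})/(N-t)$. This is Euler's scheme with step $1/N$ for $\alpha'=2(\alpha+\sqrt\alpha)/(1-x)$, $\alpha(0)=1$. The solution is $\bigl(\frac{1+x}{1-x}\bigr)^2$, and the scheme converges uniformly on $[0,1-\varepsilon]$. As $N\to\infty$, the ratio in Lemma 7 therefore tends to
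$$\varepsilon+\int_0^{1-\varepsilon}\Bigl(\frac{1+x}{1-x}\Bigr)^2dx=\frac4\varepsilon-4\ln\frac1\varepsilon-3 .$$
Theorem 3 supplies the matching upper bound. ∎

Recomputing the centroids does not improve the constant $4$. A center's $M$ picks lie in orthogonal directions, so moving it saves at most a fraction $1/M$ of their cost.

**Proposition 9.** *$\Pi_1(\varepsilon)=1/\varepsilon$, and $\Pi_p(\varepsilon)=\Theta(\Psi_p(1/\varepsilon))$ for every $p\ge1$.*

*Proof.* Only the lower bounds remain. Take $q=1$. If $o$ is bounded, induction on $t$ shows that $R_\sigma(t)$ grows at most polynomially in $|\sigma|$. So Lemma 7 applies.

**The exact value for $p=1$.** Let $o_\emptyset=1$, and let all other $o_\sigma$ equal $\delta$. Summing (7) gives $(N-t+1)A_t=B+\sum_{s<t}A_s$, and hence $\sum_tA_t=BM/(N-M+1)$. As $\delta\to0$ we have $B\to N$, so the ratio tends to $(N+1)/(N-M+1)$. Now let $N\to\infty$.

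**The order for every $p$.** Let $o\equiv1$, and put $\mu_p(t)=\mathbb E\,R_\sigma(t)^p$ for a random $M$-word $\sigma$. The ratio in Lemma 7 is at least $\frac1N\sum_t\mu_p(t)$.

Fix $t<M$, and let $\omega'$ be the longest suffix of $\sigma$ whose letters are below $t$. Then $R_\sigma(t)$ depends only on $\omega'$. The law of $\sigma$ is invariant under reversal, so we may expose its letters from the right. With probability $\pi_t$, independently of $\omega'$, we find $\sigma=\omega\,t\,\omega'$, where $\omega$ is an independent random $M$-word. In that event, (7) gives
$$R_\sigma(t+1)-R_\sigma(t)=R_\omega(t)+R_\omega(t+1)\ge2R_\omega(t).$$
Otherwise the difference is still nonnegative. Consequently
$$\mu_p(t+1)\ge(1+2^p\pi_t)\mu_p(t),\qquad \mu_2(t+1)\ge(1+4\pi_t)\mu_2(t)+4\pi_t\mu_1(t)^2 .$$

Since $\mu_p(1)=1$, the first inequality gives $\mu_p(t)=\Omega(Z_t^{2^p})$. In particular $\mu_1(t)=\Omega(Z_t^2)$, so Jensen's inequality gives $\mu_p(t)=\Omega(Z_t^{2p})$. Divide the second inequality by $\prod_{s\le t}(1+4\pi_s)=\Theta(Z_t^4)$. The normalized second moment then gains $\Omega(\pi_t)$ at step $t$, so $\mu_2(t)=\Omega(Z_t^4(1+\ln Z_t))$.

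In every case $\mu_p(t)=\Omega(Z_t\Psi_p(Z_t))$. For $\varepsilon\le1/3$, summing over the roughly $\varepsilon N$ rounds with $t\ge(1-2\varepsilon)N$ gives the ratio $\Omega(\Psi_p(1/\varepsilon))$. For larger $\varepsilon$, the trivial bound $\Pi_p\ge1$ suffices. ∎

These instances also show that slack is necessary. Replace each point by $J$ copies. Each round becomes $J$ rounds with the same picks, while $k$ and the diameter stay fixed. A run without slack begins with these same $JM$ rounds. Taking $\varepsilon$ small and $J$ large rules out any constant factor at zero slack, even with an additive term depending on $k$ and the diameter. This agrees with the result of Charikar et al. (2026) for the continuous process.

**Research gap:** In Euclidean space we have determined the price only for $p=2$. Theorem 3 also requires quotas of order $\varepsilon^{-2}$, whereas Theorem 4 requires only order $\varepsilon^{-1}$. We do not know whether the stronger requirement is needed.

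## 6 Discussion

Relaxing large quotas by a fixed fraction makes round-robin a constant-factor algorithm for any number of clusters and every finite $p$. The dependence on the fraction is governed by the objective and the geometry. Halving a small slack roughly doubles the worst-case ratio for $k$-median and for Euclidean $k$-means. For $k$-means in general metrics the dependence is cubic, with an unavoidable logarithm.

Our guarantees compare assignments to the same centers, and they say nothing about how well those centers were chosen. The hard instances use many clusters and many dimensions, so better bounds may hold when either is fixed. It also remains open whether alternating round-robin with center updates, as in the heuristic FRAC of Gupta et al., improves the trade-off.
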